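# Functionals identified by the index of agreement and its norm ratio variants

Claude

*Autonomous unpublished manuscript*

**Abstract**: An index of agreement divides a norm of the prediction errors by a potential error that grows with the variability of the predictions. We determine what a model fitted with such a loss predicts. Our main result covers every symmetric norm, smooth or not, and a broad class of potential errors. Unless the norm is Euclidean, the loss identifies no functional of the conditional distribution, even when the predictions may be recalibrated by an arbitrary monotone map. The loss $L_{\mathrm{NR}_2}$ of Tyralis and Papacharalampous is therefore the only norm ratio with a fixed target, and that target is the conditional mean. We then solve their open problem for $L_{\mathrm{NR}_p}$, and the same problem for Willmott's index. Each has the optimal predictors of an additive loss whose parameter is set by the whole population, subject in the first case to an amplitude constraint. Fitted models converge to these predictors. Finally, a pure noise predictor can lower the minimal population value of $L_{\mathrm{NR}_p}$ exactly when $p\notin\{1,2\}$.

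**Keywords**: extremum estimation; functional; index of agreement; non-additive loss; recalibration; symmetric norm

## 1. Introduction

The loss function decides which feature of the data a fitted model predicts. For additive losses this is well understood: squared error leads to the conditional mean and absolute error to the conditional median ([1], [2]). Many metrics of environmental science are not additive, and the index of agreement [3] is a prominent case.

Let $\boldsymbol z$ be a vector of predictions, $\boldsymbol y$ a non-constant vector of observations and $c=c(\boldsymbol y)$ a benchmark, such as the sample mean. For $1\le p<\infty$, two families of agreement losses are

$$L_{\mathrm{KBB}}(\boldsymbol z,\boldsymbol y):=\|\boldsymbol z-\boldsymbol y\|_p^p\,/\,\big\||\boldsymbol z-\mathbf 1c|+|\boldsymbol y-\mathbf 1c|\big\|_p^p \tag{1.1}$$

$$L_{\mathrm{NR}_p}(\boldsymbol z,\boldsymbol y):=\|\boldsymbol z-\boldsymbol y\|_p^p\,/\,\big(\|\boldsymbol z-\mathbf 1c\|_p+\|\boldsymbol y-\mathbf 1c\|_p\big)^p \tag{1.2}$$

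The first family appears in [4]. With $p=2$ and the mean as benchmark, it is $L_W$, one minus Willmott's index. For $p=1$, both families reduce to the loss of Legates and McCabe [5].

Tyralis and Papacharalampous [6] introduced the second family, with the $L_p$ mean as benchmark. They showed that the best constant predictions under $L_W$ and $L_{\mathrm{NR}_2}$ are the mean plus or minus one standard deviation, and they solved simple linear regression under $L_{\mathrm{NR}_2}$. They asked which functional, if any, is identified by models fitted with $L_{\mathrm{NR}_p}$. They also noted that no theory connects estimation with evaluation for such losses.

We make four contributions.

(i) We answer the identification question for all symmetric norms at once (Theorem 1). If the norm is not Euclidean, no functional is identified, even up to monotone recalibration. This holds for any convex potential error that depends on the marginal distributions and rewards variability.

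(ii) We find what the losses (1.1) and (1.2) predict instead, under a moment condition alone (Theorems 2 and 3). For $L_W$ the answer is explicit. For $p=1$ it is a quantile whose level depends on the attainable skill.

(iii) We express the excess agreement loss exactly through the excess risk of an additive loss, and deduce the limit of the extremum estimators (Theorem 4).

(iv) We determine which of these losses can reward a predictor that is pure noise (Theorem 5).

Section 2 gives the background and Section 3 the results. Section 4 works through exact examples. Sections 5 and 6 discuss and summarize the findings. Notation is collected in Appendix A and the proofs in Appendix B.

## 2. Theoretical background

### 2.1 Earlier work on non-additive losses

It has long been known that Euclidean ratios favor inflated predictions. Granger and Newbold [7] observed this for Theil's inequality coefficient. Inflated least squares fits also arise for the concordance correlation [8], for $L_{\mathrm{NR}_2}$ [6] and for the Kling-Gupta efficiency [9]. We claim no novelty for inflation in the Euclidean case. Our main result is its converse.

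Turning a ratio of expectations into a parametrized difference is Dinkelbach's method [10]. It gives the optimal thresholds for fractional metrics in classification [11], where more general metrics can require randomized rules [12]. We use these ideas in Theorems 2 and 3.

Theorem 1 is related in spirit to the classical characterizations of inner product spaces [13]. The last step of its proof is the familiar fact that a convex body whose radii are all normal to its boundary is a ball.

### 2.2 Symmetric norms and potential errors

A *symmetric norm* is a norm on each $\mathbb R^n$ such that $\|\boldsymbol a\|$ depends only on the empirical distribution of $|a_1|,\dots,|a_n|$, with $\|\mathbf 1\|=1$. Examples are the $L_p$ norms for $1\le p\le\infty$, the Orlicz and Lorentz norms, and convex combinations and maxima of these.

A *benchmark* depends only on the empirical distribution of $\boldsymbol y$ and satisfies $c(a\boldsymbol y+b\mathbf 1)=ac(\boldsymbol y)+b$. The mean, the $L_p$ means and the midpoint of the medians qualify.

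A *potential error* for a symmetric norm is a function $D(\boldsymbol z,\boldsymbol y)>0$, defined for non-constant $\boldsymbol y$, that depends only on the separate empirical distributions of $\boldsymbol z$ and $\boldsymbol y$. We require constants $0<k\le K$ such that:

(D1) $D(a\boldsymbol z+b\mathbf 1,a\boldsymbol y+b\mathbf 1)=|a|D(\boldsymbol z,\boldsymbol y)$ for $a\neq0$.

(D2) $D$ is convex in $\boldsymbol z$, and $|D(\boldsymbol z,\boldsymbol y)-D(\boldsymbol z',\boldsymbol y)|\le K\|\boldsymbol z-\boldsymbol z'\|$.

(D3) If the empirical distribution of $\boldsymbol y$ is symmetric about $0$, then $D(\mathbf 0,\boldsymbol y)+k\|\boldsymbol y\|\le D(\boldsymbol y,\boldsymbol y)\le K\|\boldsymbol y\|$.

Condition (D3) is the reward for variability: the denominator is larger for perfect predictions than for climatology. The associated loss is

$$L_D(\boldsymbol z,\boldsymbol y):=\|\boldsymbol z-\boldsymbol y\|/D(\boldsymbol z,\boldsymbol y) \tag{2.1}$$

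The main example is the *norm ratio*, with $D=\|\boldsymbol z-\mathbf 1c\|+\|\boldsymbol y-\mathbf 1c\|$. For the $L_p$ norm, $L_D^p=L_{\mathrm{NR}_p}$. Another example is $D=(\|\boldsymbol z-\mathbf 1c\|^2+\|\boldsymbol y-\mathbf 1c\|^2)^{1/2}$. With the Euclidean norm and the mean, $1-L_D^2$ is then Lin's concordance correlation [14].

### 2.3 Identification up to recalibration

A *record* is a vector $\boldsymbol y$ whose indices are partitioned into classes, the values of a categorical predictor. Let $F_j$ be the empirical distribution in class $j$. A *fit* minimizes the loss among vectors $\boldsymbol z$ that are constant on each class. A record can equally be read as a population, because repeating it changes nothing.

Let $T$ be any single-valued real functional. A loss *identifies $T$ up to recalibration* if the following holds for every record whose class means are not all equal: each fit assigns to class $j$ a value $\varphi(T(F_j))$, for some nondecreasing $\varphi$.

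The map $\varphi$ may depend on the record and on the fit, so this is far weaker than strict consistency [1]. It asks only that the fitted model order the classes by a fixed property of their distributions.

### 2.4 Population losses

Random variables are underlined. Let $\underline x$ be a random vector of predictors. Assume that $\mathbb E|\underline y|^p<\infty$ and that $\underline y$ is not almost surely a function of $\underline x$. Let $c$ be the population benchmark, and standardize:

$$\underline v:=(\underline y-c)/\|\underline y-c\|_p,\qquad \underline u:=(\underline z-c)/\|\underline y-c\|_p \tag{2.2}$$

The population losses are

$$L_{\mathrm{KBB}}(\underline u)=\frac{\mathbb E|\underline u-\underline v|^p}{\mathbb E(|\underline u|+|\underline v|)^p},\qquad L_{\mathrm{NR}_p}(\underline u)=\frac{\mathbb E|\underline u-\underline v|^p}{(1+\|\underline u\|_p)^p} \tag{2.3}$$

A *prediction rule* is a function $\underline u$ of $(\underline x,\underline\xi)$ with a finite $p$th moment, where $\underline\xi$ is uniform on $[0,1]$ and independent of $(\underline x,\underline y)$. It is *deterministic* if it ignores $\underline\xi$. For the loss under discussion, $\lambda$ denotes its infimum over all rules.

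To the two losses we attach, respectively, the additive losses

$$\ell_t(u,v):=|u-v|^p-t(|u|+|v|)^p\qquad\text{and}\qquad \ell_t(u,v):=|u-v|^p-t|u|^p \tag{2.4}$$

In either case we write

$$A(t):=\inf_{\underline u}\mathbb E\,\ell_t(\underline u,\underline v),\qquad \mathcal E_t(\underline u):=\mathbb E\,\ell_t(\underline u,\underline v)-A(t),\qquad T_t(\underline x):=\operatorname*{argmin}_{u\in\mathbb R}\mathbb E[\ell_t(u,\underline v)\mid\underline x] \tag{2.5}$$

For $0\le t<1$, the set $T_t$ is nonempty and compact (Proof B.2). It is the functional elicited by $\ell_t$, and $\mathcal E_t$ is the excess risk.

## 3. The functionals of the index of agreement

### 3.1 Only the Euclidean norm identifies a functional

**Theorem 1.** *Let $\|\cdot\|$ be a symmetric norm and $D$ a potential error for it.*

*(a) Suppose that the norm is not $\|\cdot\|_2$. Then there are records with arbitrarily small minimal loss such that:*

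- *each class is symmetric about one of two points;*
- *a fit exists;*
- *every fit gives different predictions to two classes with the same center.*

*Moreover, $L_D$ identifies no functional up to recalibration.*

*(b) Suppose that the norm is $\|\cdot\|_2$ and that $D$ depends on $\boldsymbol z$ only through $\|\boldsymbol z-\mathbf 1c\|_2$. Then $L_D$ identifies the mean up to recalibration.*

*In particular, the norm ratio of a symmetric norm identifies some functional up to recalibration if and only if the norm is Euclidean.*

See Proof B.1. The failure in (a) is not caused by skewness. All errors are symmetric, so every usual measure of location gives the same center. The fit is nevertheless not a function of that center.

The idea of the proof is as follows. The reward for variability displaces each prediction from its class center. If the displacement is the same for all error amplitudes, a subgradient of the norm must have equal increments over intervals of equal length. It is then asymptotically linear, which forces the Euclidean norm.

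### 3.2 The original index of agreement

The element-wise denominator in eq. (1.1) depends on how predictions and observations are paired, so it needs separate treatment.

**Theorem 2.** *For $L_{\mathrm{KBB}}$ with $p\ge1$, the minimal loss $\lambda$ is the unique root of $A$ in $[0,1)$. Every rule satisfies*

$$(L_{\mathrm{KBB}}(\underline u)-\lambda)\,\mathbb E(|\underline u|+|\underline v|)^p=\mathcal E_\lambda(\underline u) \tag{3.1}$$

*A rule is optimal if and only if $\underline u\in T_\lambda(\underline x)$ almost surely, and a deterministic optimal rule exists. For $p>1$, the loss identifies no functional up to recalibration.*

Proof B.3 establishes this and the following two cases.

#### *3.2.1 Willmott's index*

Let $p=2$, $\underline m:=\mathbb E[\underline v\mid\underline x]$ and $\underline a:=\mathbb E[|\underline v|\mid\underline x]$. The optimal rules, and the equation for $\lambda$, are

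$$\underline u=\operatorname{sign}(\underline m)\,\frac{|\underline m|+\lambda\underline a}{1-\lambda},\qquad \big\||\underline m|+\lambda\underline a\big\|_2=1-\lambda \tag{3.2}$$

Either sign may be taken where $\underline m=0$. Thus an optimal prediction never lies closer than $\lambda\underline a/(1-\lambda)$ to climatology, in standardized units. Without predictors, eq. (3.2) gives the mean plus or minus one standard deviation, as found in [6].

#### *3.2.2 The absolute error index*

For $p=1$, each optimal prediction is a conditional quantile at one of the two levels

$$(1+\lambda)/2\qquad\text{or}\qquad(1-\lambda)/2 \tag{3.3}$$

For a symmetric conditional distribution, the upper level is used if its center exceeds $c$, and the lower level if its center is below $c$.

### 3.3 The norm ratio loss functions

**Theorem 3.** *Consider $L_{\mathrm{NR}_p}$ with $p>1$, and let $\nu:=1/(p-1)$. On $\{t\in(0,1]:A(t)>0\}$, the function $t^{-\nu}+A(t)^{-\nu}$ has a unique minimizer $\kappa$. Define*

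$$s:=(A(\kappa)/\kappa)^{\nu},\qquad \Delta(b):=A(\kappa)+\kappa b^p-\lambda(1+b)^p\quad(b\geq0) \tag{3.4}$$

*Then $\lambda=(\kappa^{-\nu}+A(\kappa)^{-\nu})^{-1/\nu}$. The function $\Delta$ is nonnegative and vanishes only at $s$. Every rule satisfies*

$$(L_{\mathrm{NR}_p}(\underline u)-\lambda)(1+\|\underline u\|_p)^p=\mathcal E_\kappa(\underline u)+\Delta(\|\underline u\|_p) \tag{3.5}$$

*If $\mathbb E[\underline v\mid\underline x]$ is not almost surely zero, then $\kappa<1$. Whenever $\kappa<1$, optimal rules exist, and they are exactly the rules with*

$$\underline u\in T_\kappa(\underline x)\ \text{almost surely},\qquad \|\underline u\|_p=s \tag{3.6}$$

*One of them is deterministic if $\underline x$ has no atoms or if $T_\kappa(\underline x)$ is almost surely a single point.*

See Proof B.4. Theorem 3 answers the question of [6]. The target minimizes the conditional expectation of $|u-\underline v|^p-\kappa|u|^p$, and $\kappa$ solves a one-dimensional convex problem posed by the whole population.

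For $p=2$, let $\rho:=\|\underline m\|_2$. If $\rho>0$, then

$$\kappa=1-\rho,\qquad \lambda=(1-\rho)/2,\qquad \underline u=\underline m/\rho \tag{3.7}$$

Here the population only rescales the conditional mean. By Theorem 1, for any other $p$ it can also reorder the predictions.

### 3.4 Extremum estimation

Let $\mathcal M_1\subset\mathcal M_2\subset\dots$ be finite-dimensional linear spaces of functions of $\underline x$. Suppose that they contain the constants and that their union is dense in the $L_p$ space of $\underline x$. Let $\hat z_{j,n}$ minimize the sample loss over $\mathcal M_j$, for $n$ independent and identically distributed pairs. Let $\hat u_{j,n}$ be its standardized form.

**Theorem 4.** *Suppose that the sample benchmark converges almost surely to $c$. For $L_{\mathrm{KBB}}$, put $T=T_\lambda$. For $L_{\mathrm{NR}_p}$, put $T=T_\kappa$ and assume that $\kappa<1$ and that a deterministic optimal rule exists. Almost surely, the training loss and the population loss of $\hat z_{j,n}$ converge to a common limit $\lambda_j$ as $n\to\infty$. Furthermore, $\lambda_j\downarrow\lambda$ and*

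$$\lim_{j\to\infty}\limsup_{n\to\infty}\int\operatorname{dist}(\hat u_{j,n}(x),T(x))^p\,dP_{\underline x}(x)=0 \tag{3.8}$$

See Proof B.5. No bound on the model coefficients is needed.

### 3.5 Irrelevant predictors

We say that a loss *rewards noise* if, for some distribution of $(\underline x,\underline y)$, its infimum over all rules is strictly smaller than its infimum over deterministic rules.

**Theorem 5.** *The loss $L_{\mathrm{KBB}}$ does not reward noise for any $p\ge1$. The loss $L_{\mathrm{NR}_p}$ rewards noise if and only if $p\notin\{1,2\}$. For $p>2$, this already happens with a binary predictor, Gaussian errors and a sufficiently weak signal.*

See Proof B.6. The gain concerns the population loss, so an independent test set would confirm it rather than expose it.

## 4. Applications

The examples below are exact calculations.

### 4.1 A record in which Willmott's index reverses the order

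Take the four classes $(23,23)$, $(74,-50)$, $(-23,-23)$ and $(-74,50)$. Their mean is $0$, and eq. (3.2) gives $\lambda=1/3$. The table shows the first two classes. The other two are their mirror images.

| Class | Center | $L_W$ fit | $L_{\mathrm{NR}_2}$ fit |
|---|---|---|---|
| $(23,23)$ | 23 | 46 | 59.6 |
| $(74,-50)$ | 12 | 49 | 31.1 |

Dividing the $L_{\mathrm{NR}_2}$ fit by a constant recovers the centers. No increasing map does so for the $L_W$ fit.

### 4.2 Gaussian errors of varying spread

Let $\underline y$ given $\underline x$ be Gaussian with mean $\theta(\underline x)\neq c$ and standard deviation $\sigma(\underline x)$. By Section 3.2.2, the optimal prediction under $L_{\mathrm{NR}_1}$ is

$$\underline z=\theta(\underline x)+\operatorname{sign}(\theta(\underline x)-c)\,\sigma(\underline x)\,\Phi^{-1}((1+\lambda)/2) \tag{4.1}$$

where $\Phi$ is the standard Gaussian distribution function. If the best attainable index is $1-\lambda=0.6$, the model predicts the $0.7$ quantile above climatology and the $0.3$ quantile below it.

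### 4.3 Why the two Euclidean indices give similar calibrations

In the hydrologic study of [6], the calibrations with $L_W$ and $L_{\mathrm{NR}_2}$ were much closer to each other than to least squares. For the optimal rules, with the mean as benchmark and $\rho>0$, Proof B.7 gives

$$\|\underline u_W-\underline u_{\mathrm{NR}_2}\|_2\le\frac{(1-\rho)\sqrt{1-\rho^2}}{2\rho},\qquad \|\underline u_{\mathrm{NR}_2}-\underline m\|_2=1-\rho \tag{4.2}$$

The first distance is of smaller order as $\rho\to1$. At $\rho=0.95$ it is at most $0.0083$, while the second is $0.05$. The model in [6] has few parameters, so eq. (4.2) suggests an explanation for that finding but does not prove one.

## 5. Discussion

The argument for $L_{\mathrm{NR}_2}$ in [6] was geometric and computational. Theorem 1 adds a statistical one. Among all norm ratios, it alone yields predictions that can always be read as a recalibrated functional.

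Replacing the Euclidean norm by a more robust one therefore has a cost that does not occur with additive losses. Absolute error elicits the median, but its agreement index mixes location with spread, as eq. (4.1) shows. Matching the benchmark to the norm does not help, since Theorem 1 allows every benchmark. For $p\notin\{1,2\}$, the norm ratio also rewards noise, a defect that the element-wise construction does not have.

For additive losses, estimation and evaluation share a target that is known before the data are seen [2]. For agreement losses they still share a target, by eqs. (3.1), (3.5) and (3.8). That target depends on the climatology and on the attainable skill. The same index can therefore ask for different quantities in two catchments, even on days with identical conditional distributions.

Our results have limits. Theorem 1 does not measure the size of the distortion for a general norm. It does not cover asymmetric error measures, and we treat element-wise denominators only for $L_p$ norms. Theorem 4 gives no rate of convergence.

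## 6. Conclusions

A symmetric norm of the errors, divided by a potential error that rewards variability, can identify a functional only if the norm is Euclidean. This remains true when arbitrary monotone recalibration is allowed. The loss $L_{\mathrm{NR}_2}$ identifies the mean in this sense, and Willmott's index does not identify any functional. For all the $L_p$ indices, we described the population-dependent target that takes the place of a fixed functional, and gave conditions under which fitted models converge to it.

## Appendix A Notation

For $\boldsymbol a,\boldsymbol b\in\mathbb R^n$, absolute values and products are element-wise, and

$$\mu(\boldsymbol a):=\frac1n\sum_{i=1}^n a_i,\qquad \langle\boldsymbol a,\boldsymbol b\rangle:=\mu(\boldsymbol a\boldsymbol b),\qquad \|\boldsymbol a\|_p:=\mu(|\boldsymbol a|^p)^{1/p} \tag{A.1}$$

The factor $1/n$ cancels in eqs. (1.1) and (1.2). Subgradients refer to this inner product. For a random variable, $\|\underline u\|_p:=(\mathbb E|\underline u|^p)^{1/p}$. We write $b^{[\alpha]}:=\operatorname{sign}(b)|b|^\alpha$.

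## Appendix B Proofs

**Proof B.1** (Theorem 1): For part (b), let $\boldsymbol m$ be the vector of class means, so that $\boldsymbol m\ne\mathbf 1c$. For $\boldsymbol z$ constant on classes,

$$\|\boldsymbol z-\boldsymbol y\|_2^2=\|\boldsymbol z-\mathbf 1c\|_2^2-2\langle\boldsymbol z-\mathbf 1c,\boldsymbol m-\mathbf 1c\rangle+\|\boldsymbol y-\mathbf 1c\|_2^2$$

The denominator is constant on each sphere about $\mathbf 1c$. By the Cauchy-Schwarz inequality, every fit has $\boldsymbol z-\mathbf 1c=a(\boldsymbol m-\mathbf 1c)$ for some $a\ge0$. This proves (b).

For part (a), we first record two facts about symmetric norms.

Averaging a vector over the blocks of a partition gives an average of its permutations, so it does not increase the norm. Also, a cube is the convex hull of its vertices. Hence

$$\mu(|\boldsymbol a|)\le\|\boldsymbol a\|\le\max_i|a_i| \tag{B.1}$$

A subgradient $\boldsymbol g$ of the norm at $\boldsymbol r$ satisfies

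$$\langle\boldsymbol g,\boldsymbol r\rangle=\|\boldsymbol r\|,\qquad \langle\boldsymbol g,\boldsymbol h\rangle\le\|\boldsymbol h\|\ \text{ for all }\boldsymbol h \tag{B.2}$$

Take for $\boldsymbol h$ the vector $\boldsymbol r$ with one sign changed, or with two entries exchanged, or with two entries exchanged and negated. It follows that the planar set $\Gamma:=\{\pm(r_i,g_i)\}$ is *monotone*: a point with a strictly smaller abscissa cannot have a larger ordinate.

*Step 1 (Test records).* Fix a vector $\boldsymbol f=(f_1,\dots,f_q)$ of positive integers, with largest entry $f^*$. For a large integer $M$, put $\eta=M^{-2}$. Let $J$ be the number of points of the grid $\{0,\eta,2\eta,\dots,f^*\}$.

For each $i\le q$, form a list of amplitudes that contains each grid point once, together with $MJ$ further copies of $f_i$. For each entry $e$ of each list and each sign $\sigma$, create a class with the two observations $\sigma M-e$ and $\sigma M+e$.

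The classes from list $i$ form *block* $i$, and those with sign $\sigma$ form a *half*. All blocks have the same size. Let $\boldsymbol e$ assign to each observation the amplitude of its class. The record is symmetric about $0$, and

$$M\le\|\boldsymbol y\|\le M+f^*,\qquad \mu(\boldsymbol e)\ge1/2$$

Asymptotic statements refer to $M\to\infty$ with $\boldsymbol f$ fixed.

*Step 2 (Orders of magnitude).* Let $\boldsymbol z$ be constant on classes, and put $\boldsymbol r=\boldsymbol z-\boldsymbol y$. Exchanging the two entries of each class turns $\boldsymbol r$ into a vector $\boldsymbol r'$ with $|\boldsymbol r-\boldsymbol r'|=2\boldsymbol e$. Thus $\|\boldsymbol r\|\ge\|\boldsymbol e\|\ge1/2$. By (D2) and (D3),

$$L_D(\boldsymbol z,\boldsymbol y)\ge\frac{\|\boldsymbol r\|}{K(\|\boldsymbol y\|+\|\boldsymbol r\|)} \tag{B.3}$$

Predicting the class centers gives a loss of at most $f^*/(kM-Kf^*)$. So for large $M$ a fit exists. By eq. (B.3), its loss $\lambda$ and its residual vector satisfy

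$$\lambda\asymp1/M,\qquad\|\boldsymbol r\|=O(1) \tag{B.4}$$

Suppose now that, for infinitely many $M$, some fit $\boldsymbol z$ is constant on each half. We restrict attention to these $M$ and write the two values as $\sigma M+\delta_\sigma$. By eqs. (B.1) and (B.4), $\delta_\sigma=O(1)$.

*Step 3 (The optimality condition).* Take a subgradient $\boldsymbol\gamma$ of $D(\cdot,\boldsymbol y)$ at $\boldsymbol z$. Permutations within the halves preserve both $\boldsymbol z$ and $D(\cdot,\boldsymbol y)$. After averaging over them, $\boldsymbol\gamma$ takes a single value $\gamma_\sigma$ on each half.

By (D2), $|\gamma_+|+|\gamma_-|\le2K$. By convexity, (D2) and (D3),

$$\max_\sigma|\gamma_\sigma|\,(\|\boldsymbol y\|+\|\boldsymbol r\|)\ge\langle\boldsymbol\gamma,\boldsymbol z\rangle\ge D(\boldsymbol z,\boldsymbol y)-D(\mathbf 0,\boldsymbol y)\ge k\|\boldsymbol y\|-K\|\boldsymbol r\|$$

Hence $\max_\sigma|\gamma_\sigma|\ge k/2$ for large $M$.

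For every $\boldsymbol h$ constant on classes, optimality gives

$$\|\boldsymbol r+\boldsymbol h\|\ge\lambda D(\boldsymbol z+\boldsymbol h,\boldsymbol y)\ge\|\boldsymbol r\|+\lambda\langle\boldsymbol\gamma,\boldsymbol h\rangle$$

By the Hahn-Banach theorem, some subgradient $\boldsymbol g$ of the norm at $\boldsymbol r$ satisfies $\langle\boldsymbol g,\boldsymbol h\rangle=\lambda\langle\boldsymbol\gamma,\boldsymbol h\rangle$ for all such $\boldsymbol h$. In a class with amplitude $e$, the entries of $\boldsymbol g$ can therefore be written as

$$\lambda\gamma_\sigma\pm w\quad\text{at the residuals}\quad\delta_\sigma\pm e \tag{B.5}$$

If $e>0$, monotonicity gives $w\ge0$. If $e=0$, we label the two entries so that $w\ge0$.

*Step 4 (The subgradient is asymptotically linear).* Fix a half, and put $d=|\delta_\sigma|$ and $b=\lambda|\gamma_\sigma|$. For each of its classes, call $(e,w)$ and $(-e,-w)$ *nodes*. Every multiple of $\eta$ in $[-f^*,f^*]$ is the abscissa of a node.

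By eq. (B.5), for each node $(e,w)$ the set $\Gamma$ contains $(e+\delta_\sigma,w+\lambda\gamma_\sigma)$ and $(e-\delta_\sigma,w-\lambda\gamma_\sigma)$. Monotonicity gives $\delta_\sigma\gamma_\sigma\ge0$, so these two points are

$$(e+d,\,w+b)\quad\text{and}\quad(e-d,\,w-b) \tag{B.6}$$

For two nodes $(e,w)$ and $(e',w')$ of the same half, monotonicity now yields

$$e'-e>2d\ \Rightarrow\ w'-w\ge2b,\qquad e'-e<2d\ \Rightarrow\ w'-w\le2b \tag{B.7}$$

Choose a half with $|\gamma_\sigma|\ge k/2$, so that $b\asymp1/M$. Put $\beta=2b/(2d+\eta)$, and consider a class of this half with node $(e,w)$, $e\ge0$.

Let $s_+\le2d+\eta$ be the least multiple of $\eta$ above $2d$. If $2e\ge s_+$, pass from $(-e,-w)$ to $(e,w)$ through nodes in $\lfloor2e/s_+\rfloor$ steps, each of length at least $s_+$. The first implication in eq. (B.7) gives $w\ge b\lfloor2e/s_+\rfloor$. This also holds if $2e<s_+$, because $w\ge0$. Thus

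$$w\ge\beta e-b \tag{B.8}$$

By eq. (B.2), $\mu(|\boldsymbol g|)\le1$. So the average of $w$ over this half is at most $2$, whereas the average of $e$ is at least $1/2$. Hence $\beta=O(1)$. Since $b\asymp1/M$ and $\eta=M^{-2}$, it follows that $d>0$ and $\eta/d\to0$.

Let $s_-\ge2d-\eta>0$ be the greatest multiple of $\eta$ below $2d$. Pass from $(-e,-w)$ to $(e,w)$ in $\lfloor2e/s_-\rfloor+1$ steps, each of length at most $s_-$. The second implication in eq. (B.7) gives

$$w\le\beta e\,\frac{2d+\eta}{2d-\eta}+b \tag{B.9}$$

Next take a node $(e,w')$ of the other half, whose parameters we denote by $d'$ and $b'$. Compare it with a node $(e,w)$ of the chosen half. Since $d>0$, we have $e-d'<e+d$ and $e-d<e+d'$. By eq. (B.6) and monotonicity, $|w-w'|\le b+b'=O(1/M)$. Together with eqs. (B.8) and (B.9), this shows that

$$w=\beta e+o(1)\quad\text{uniformly over all classes} \tag{B.10}$$

*Step 5 (Passing to the limit).* Along a subsequence, $\beta\to\beta_0$. The average of $g_ir_i$ over a class is $we+\lambda\gamma_\sigma\delta_\sigma$. Hence

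$$\|\boldsymbol r\|=\langle\boldsymbol g,\boldsymbol r\rangle\to\beta_0\langle\boldsymbol f,\boldsymbol f\rangle$$

On the other hand, $\|\boldsymbol r\|\ge\|\boldsymbol e\|\ge\|\bar{\boldsymbol e}\|$, where the vector $\bar{\boldsymbol e}\in\mathbb R^q$ of block averages tends to $\boldsymbol f$. So $\|\boldsymbol f\|\le\beta_0\langle\boldsymbol f,\boldsymbol f\rangle$.

Given $\boldsymbol h\in[0,\infty)^q$, form the vector that equals $\pm h_i$ at the residuals $\delta_\sigma\pm e$ of block $i$. Its norm is $\|\boldsymbol h\|$. Its inner product with $\boldsymbol g$ tends to $\beta_0\langle\boldsymbol f,\boldsymbol h\rangle$. By eq. (B.2),

$$\|\boldsymbol h\|\ge\beta_0\langle\boldsymbol f,\boldsymbol h\rangle\ge\|\boldsymbol f\|\,\frac{\langle\boldsymbol f,\boldsymbol h\rangle}{\langle\boldsymbol f,\boldsymbol f\rangle} \tag{B.11}$$

*Step 6 (Conclusion).* Suppose that the assumption made in Step 2 holds for every $q$ and $\boldsymbol f$. By homogeneity and continuity, the outer inequality in eq. (B.11) holds for all nonzero nonnegative vectors.

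For Euclidean unit vectors at an angle $\alpha$, it reads $\|\boldsymbol h\|\ge\|\boldsymbol f\|\cos\alpha$. Dividing the arc between them into $j$ equal parts gives $\|\boldsymbol h\|\ge\|\boldsymbol f\|\cos^j(\alpha/j)$, and letting $j\to\infty$ gives $\|\boldsymbol h\|\ge\|\boldsymbol f\|$. The norm is thus constant on the nonnegative part of the Euclidean unit sphere, which contains $\mathbf 1$. So it equals $\|\cdot\|_2$.

If the norm is not Euclidean, there is therefore an $\boldsymbol f$ such that, for all large $M$, no fit is constant on both halves. With eq. (B.4), this proves the first claim of (a).

Finally, suppose that $L_D$ identifies $T$ up to recalibration. Take such a record and a fit that predicts less for class $j$ than for class $l$, both classes being symmetric about the same point $t$. Then $T(F_j)<T(F_l)$.

Reflect the record and the fit about $t$. By (D1), the result is again a fit. The distributions $F_j$ and $F_l$ are unchanged, but their predictions are in the opposite order. Hence $T(F_l)<T(F_j)$, a contradiction. ■

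**Proof B.2** (Properties of the additive losses): Fix $0\le t<1$ and either loss in eq. (2.4). We show the following.

(i) $T_t$ is nonempty and compact. It has measurable selections $\underline u^-$ and $\underline u^+$ of least and greatest absolute value, with finite $p$th moments.

(ii) $\mathcal E_t(\underline u)=0$ if and only if $\underline u\in T_t(\underline x)$ almost surely.

(iii) If $\mathcal E_t(\underline u_j)\to0$, then $\mathbb E\operatorname{dist}(\underline u_j,T_t(\underline x))^p\to0$.

By homogeneity and $t<1$, there are $c_1,c_2>0$ with $\ell_t(u,v)\ge c_1|u|^p-c_2|v|^p$. Also $\ell_t(0,v)\le|v|^p$. Put $\underline W=\mathbb E[|\underline v|^p\mid\underline x]$. The conditional risk is continuous in $u$ and coercive. Its excess $G_{\underline x}(u)$ over its minimum satisfies

$$G_{\underline x}(u)\ge c_1|u|^p-(c_2+1)\underline W \tag{B.12}$$

So $T_t(\underline x)$ is a nonempty closed subset of an interval of radius proportional to $\underline W^{1/p}$.

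The measurable maximum theorem ([15], Theorem 18.19) states that, for an objective that is measurable in the parameter and continuous in the argument, the optimizers over a measurable family of nonempty compact sets again form such a family and admit a measurable selection. Applying it twice gives (i). Consequently $\mathcal E_t(\underline u)=\mathbb E\,G_{\underline x}(\underline u)$, which gives (ii).

For (iii), every subsequence has a further subsequence along which $G_{\underline x}(\underline u_j)\to0$ almost surely. Along it, the distance tends to zero almost surely, by continuity and coercivity. By eq. (B.12), its $p$th power is at most a constant times $G_{\underline x}(\underline u_j)+\underline W$. This bound is uniformly integrable, so (iii) follows.

We also need bounds on the agreement losses. With a common benchmark,

$$\big(\,|\|\underline u\|_p-1|\,/\,(\|\underline u\|_p+1)\big)^p\le L_{\mathrm{NR}_p}(\underline u)\le L_{\mathrm{KBB}}(\underline u)\le1 \tag{B.13}$$

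A constant $u$ with $P(u\underline v>0)>0$ makes the last inequality strict, so $\lambda<1$. Along a minimizing sequence, $\|\underline u\|_p$ is therefore bounded away from $0$ and $\infty$. Since $\underline v$ is at a positive $L_p$ distance from the set of rules, $\lambda>0$. ■

**Proof B.3** (Theorem 2): For every rule,

$$\mathbb E\,\ell_\lambda(\underline u,\underline v)=(L_{\mathrm{KBB}}(\underline u)-\lambda)\,\mathbb E(|\underline u|+|\underline v|)^p\ge0$$

The right side tends to zero along a minimizing sequence. So $A(\lambda)=0$, and eq. (3.1) holds. Since $\mathbb E(|\underline u|+|\underline v|)^p\ge1$, the function $A$ is strictly decreasing, and its root is unique. Proof B.2 gives the description of the optimal rules and a deterministic one.

For $p>1$, consider the record with classes $(0,0)$, $(-1,1)$, $(1,1)$ and $(-1,-1)$. Its benchmark is $0$. In the original units, the conditional risk of the first class is $(1-\lambda)|u|^p$, so its prediction is $0$. The conditional risk of the second class is $1-\lambda-\lambda p|u|+O(u^2)$ near $0$, so its prediction is not $0$. Both classes are symmetric about $0$, and the reflection argument that ends Proof B.1 applies.

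For $p=2$, the conditional risk is

$$(1-\lambda)(u^2+\mathbb E[\underline v^2\mid\underline x])-2u\underline m-2\lambda|u|\underline a$$

Its minimizers are those in eq. (3.2). The equation $A(\lambda)=0$ becomes $(1-\lambda)^2=\mathbb E(|\underline m|+\lambda\underline a)^2$.

For $p=1$, up to a term free of $u$, the conditional risk is the smaller of the two functions

$$\mathbb E\big[\,|u-\underline v|\mp\lambda(u-\underline v)\mid\underline x\,\big]\mp\lambda\,\mathbb E[\underline v\mid\underline x]$$

The first term is twice the expected quantile loss at level $(1\pm\lambda)/2$. For a symmetric distribution its minimum is the same for both signs, so the second term decides. ■

**Proof B.4** (Theorem 3): Let $\mathcal K$ be the set of pairs $(\mathbb E|\underline u|^p,\mathbb E|\underline u-\underline v|^p)$ over all rules. It is convex, because two rules can be mixed by means of $\underline\xi$. It does not meet the open set

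$$\mathcal O:=\{(B,C):B>0,\ C<\lambda(1+B^{1/p})^p\}$$

This set is convex, since $(1+B^{1/p})^p$ is strictly concave.

Take a minimizing sequence with $\|\underline u_j\|_p\to s_0\in(0,\infty)$. The point $(s_0^p,\lambda(1+s_0)^p)$ lies in the closures of both sets. A line that separates them must be the tangent to $\mathcal O$ at this point. Its slope $\kappa_0$ and its intercept therefore satisfy

$$\kappa_0=\lambda(1+1/s_0)^{p-1},\qquad A(\kappa_0)=\lambda(1+s_0)^{p-1} \tag{B.14}$$

Large constant rules show that $A(t)=-\infty$ for $t>1$, so $\kappa_0\le1$.

If $t\in(0,1]$ and $A(t)>0$, Hölder's inequality gives, for every rule,

$$\mathbb E|\underline u-\underline v|^p\ge A(t)+t\|\underline u\|_p^p\ge(t^{-\nu}+A(t)^{-\nu})^{-1/\nu}(1+\|\underline u\|_p)^p \tag{B.15}$$

Thus $t^{-\nu}+A(t)^{-\nu}\ge\lambda^{-\nu}$, with equality at $\kappa_0$ by eq. (B.14). The function $A$ is concave, being an infimum of affine functions. So $t^{-\nu}+A(t)^{-\nu}$ is strictly convex. Hence $\kappa=\kappa_0$ is its unique minimizer, and $s=s_0$.

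The function $\Delta$ is the gap between the tangent and the strictly concave boundary of $\mathcal O$. It is therefore nonnegative and vanishes only at $s$. Eq. (3.5) follows by expanding its right side.

Suppose that $\underline m=\mathbb E[\underline v\mid\underline x]$ is not almost surely zero, and let $\underline h=\operatorname{sign}(\underline m)\in\{-1,1\}$. As $b\to\infty$, dominated convergence gives

$$\mathbb E\,\ell_1(b\underline h,\underline v)=b^p\big(\mathbb E|1-\underline h\,\underline v/b|^p-1\big)=-p\,b^{p-1}\big(\mathbb E|\underline m|+o(1)\big)\to-\infty$$

So $A(1)=-\infty$, and $\kappa<1$.

Now let $\kappa<1$. Eq. (3.5) and Proof B.2(ii) give the characterization (3.6). Along the minimizing sequence, $\mathcal E_\kappa(\underline u_j)\to0$. Proof B.2(iii) then gives

$$\|\underline u^-\|_p\le s\le\|\underline u^+\|_p$$

A random mixture of $\underline u^-$ and $\underline u^+$ therefore has norm $s$ and is optimal. If $T_\kappa$ is single-valued, no mixture is needed. If $\underline x$ has no atoms, the same norm is reached by using $\underline u^+$ on a suitable set of values of $\underline x$ and $\underline u^-$ elsewhere.

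For $p=2$, we have $T_t=\{\underline m/(1-t)\}$ and $A(t)=1-\rho^2/(1-t)$ for $t<1$. At $t=1-\rho$, eq. (B.15) gives the lower bound $(1-\rho)/2$. The rule $\underline m/\rho$ attains it, which proves eq. (3.7). ■

**Proof B.5** (Theorem 4): Fix $j$. For $f\in\mathcal M_j$, divide predictions, observations and benchmark by $1+\|f\|_p$. The loss is unchanged. It is now a function of averages of

$$|f'-t\underline y|^p,\qquad |f'-c'|^p,\qquad |t\underline y-c'|^p,\qquad (|f'-c'|+|t\underline y-c'|)^p$$

where $(f',c',t)$ lies in a compact subset of $\mathcal M_j\times\mathbb R^2$.

These integrands are continuous in $(f',c',t)$ and have an integrable envelope. By the uniform strong law of large numbers ([16], Theorem 2), their sample averages converge to their expectations uniformly on that set, almost surely. The population denominator is at least

$$\big(\max\{\|f-c\|_p,\|\underline y-c\|_p\}/(1+\|f\|_p)\big)^p$$

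which is bounded away from zero. Since the sample benchmark tends to $c$, the sample loss converges to the population loss uniformly on $\mathcal M_j$.

Both losses of $\hat z_{j,n}$ therefore tend to the infimum $\lambda_j$ of the population loss over $\mathcal M_j$. The population loss is continuous in $L_p$, and a deterministic optimal rule exists. So density gives $\lambda_j\downarrow\lambda$.

By eq. (B.13), rules whose loss tends to $\lambda$ have bounded norms. By eq. (3.1) or (3.5), their excess risk tends to zero. Proof B.2(iii) now gives eq. (3.8). ■

**Proof B.6** (Theorem 5): If $\underline y$ is a function of $\underline x$, a deterministic rule has zero loss. Otherwise, Theorem 2 covers $L_{\mathrm{KBB}}$, which includes $L_{\mathrm{NR}_1}$. Eq. (3.7) covers $L_{\mathrm{NR}_2}$ when $\rho>0$. When $\rho=0$, that loss equals $(1+\|\underline u\|_2^2)/(1+\|\underline u\|_2)^2$, and the constant rule $1$ is optimal.

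For the remaining cases, consider the rule that equals $\epsilon^{-1/p}$ when $\underline\xi<\epsilon$ and $0$ otherwise. It has norm $1$, and $\mathbb E|\underline u-\underline v|^p\to2$ as $\epsilon\to0$. So for every distribution,

$$\lambda\le2^{1-p} \tag{B.16}$$

Below, $\underline x=\pm1$ with equal probabilities and $\underline y$ is symmetric about $0$, so $c=0$.

*Case 1 ($p>2$).* Let $\underline y=\delta\underline x+\underline\varepsilon$, where $\underline\varepsilon$ is standard Gaussian and independent of $\underline x$. At $\delta=0$, every nonzero deterministic rule satisfies

$$\mathbb E|\underline u-\underline v|^p=\tfrac12\mathbb E\big(|\underline u-\underline v|^p+|\underline u+\underline v|^p\big)\ge\mathbb E(\underline u^2+\underline v^2)^{p/2}>\|\underline u\|_p^p+1\ge2^{1-p}(1+\|\underline u\|_p)^p$$

The zero rule has loss $1$. Deterministic rules form a plane, and by eq. (B.13) the loss tends to $1$ at infinity, uniformly in $\delta$. By compactness and continuity, the deterministic infimum exceeds $2^{1-p}$ for all small $\delta$. By eq. (B.16), noise is rewarded.

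*Case 2 ($1<p<2$).* Let $\underline y=\underline x\,\underline w$, where $\underline w$ is independent of $\underline x$. It equals $2$ with probability $\theta$ and $-1$ otherwise. We work in the original units. Describe a deterministic rule by a pair $(u_1,u_2)$, meaning that it predicts $u_1$ at $x=1$ and $-u_2$ at $x=-1$.

Suppose that, for every $\theta\in[0,1]$, the deterministic infimum equals $\lambda$. By eqs. (B.13) and (B.16), optimal pairs exist and are bounded uniformly in $\theta$. At $\theta=0$ the only optimal pair is $(-1,-1)$, and at $\theta=1$ it is $(2,2)$.

For $0<\theta<1$, eq. (3.5) shows that all optimal pairs have the same value of $|u_1|^p+|u_2|^p$. It also shows that their entries minimize

$$G(u):=\theta|u-2|^p+(1-\theta)|u+1|^p-\kappa|u|^p$$

where $\kappa>0$ depends on $\theta$. We need three properties of $G$.

(i) Zero is not a minimizer. Indeed, $G(u)+G(-u)-2G(0)=O(u^2)-2\kappa|u|^p$ is negative for small $u\ne0$.

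(ii) There are at most two minimizers. For $u\ne0$, we have $G'(u)=p\,u^{[p-1]}(H(1/u)-\kappa)$, where

$$H(\tau):=\theta(1-2\tau)^{[p-1]}+(1-\theta)(1+\tau)^{[p-1]}$$

The sign of $H'$ is that of $(1-\theta)|1+\tau|^{p-2}-2\theta|1-2\tau|^{p-2}$. This has at most two zeros and does not change sign at its poles. So $H$ has at most three intervals of strict monotonicity, and $G$ has at most three nonzero critical points. Three minimizers would give five critical points, at least four of them nonzero.

(iii) The points $\alpha>0$ and $-\alpha$ are not both minimizers. Put $\Psi(\alpha,w)=|\alpha+w|^p-|\alpha-w|^p$. If both were minimizers, then

$$G(-\alpha)-G(\alpha)=\theta\Psi(\alpha,2)-(1-\theta)\Psi(\alpha,1)$$

and its derivative in $\alpha$ would both vanish. So $\partial_\alpha\log\Psi(\alpha,w)$ would be the same for $w=1$ and $w=2$. With $\omega=(\alpha-w)/(\alpha+w)\in(-1,1)$, differentiation gives

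$$\alpha\,\partial_\alpha\log\Psi(\alpha,w)=\frac p2\big(1+Q(\omega)\big),\qquad Q(\omega):=\frac{\omega-\omega^{[p-1]}}{1-|\omega|^p}$$

The function $Q$ is odd, and $Q(e^{-\zeta})=-\sinh((1-p/2)\zeta)/\sinh(p\zeta/2)$ for $\zeta>0$. Since $0<1-p/2<p/2$, the ratio of hyperbolic sines decreases strictly to $0$ as $\zeta$ increases. So $Q$ is injective, a contradiction.

For $j=0,1,2$, let $C_j$ be the set of $\theta$ at which some optimal pair has exactly $j$ positive entries. Limits of optimal pairs are optimal, and by (i) they have no zero entry. So the sets $C_j$ are closed. They cover $[0,1]$, with $0\in C_0$ and $1\in C_2$. By connectedness, two of them meet, necessarily at some $\theta\in(0,1)$.

At this $\theta$, by (ii), $G$ has exactly one positive and one negative minimizer. Two optimal pairs contain them in different numbers but have the same value of $|u_1|^p+|u_2|^p$. The two minimizers therefore have equal absolute values, which contradicts (iii). Hence noise is rewarded for some $\theta$. ■

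**Proof B.7** (Eq. (4.2)): Let $\lambda$ be the minimum of $L_W$, and put

$$\underline b:=\underline m+\frac{\lambda}{1+\lambda}\operatorname{sign}(\underline m)(\underline a-|\underline m|)$$

By eq. (3.2), $\underline u_W=\underline b\,(1+\lambda)/(1-\lambda)$ and $\|\underline u_W\|_2=1$. Since $\|\underline b\|_2\ge\rho$, we obtain $\lambda/(1+\lambda)\le(1-\rho)/2$. Also,

$$\big\|\underline a-|\underline m|\big\|_2\le\|\underline v-\underline m\|_2=\sqrt{1-\rho^2}$$

The variables $\rho\,\underline u_W$ and $\underline m$ are the projections of $\underline b$ and $\underline m$ onto the $L_2$ ball of radius $\rho$. This projection does not increase distances, so

$$\rho\,\|\underline u_W-\underline m/\rho\|_2\le\|\underline b-\underline m\|_2\le\tfrac12(1-\rho)\sqrt{1-\rho^2}$$

The equality in eq. (4.2) follows from eq. (3.7). ■

## References

[1] Gneiting T (2011) Making and evaluating point forecasts. Journal of the American Statistical Association 106(494):746–762.

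[2] Dimitriadis T, Fissler T, Ziegel J (2024) Characterizing *M*-estimators. Biometrika 111(1):339–346.

[3] Willmott CJ (1981) On the validation of models. Physical Geography 2(2):184–194.

[4] Krause P, Boyle DP, Bäse F (2005) Comparison of different efficiency criteria for hydrological model assessment. Advances in Geosciences 5:89–97.

[5] Legates DR, McCabe Jr GJ (1999) Evaluating the use of "goodness-of-fit" measures in hydrologic and hydroclimatic model validation. Water Resources Research 35(1):233–241.

[6] Tyralis H, Papacharalampous G (2025) Loss functions arising from the index of agreement. arXiv preprint, October 2025.

[7] Granger CWJ, Newbold P (1973) Some comments on the evaluation of economic forecasts. Applied Economics 5(1):35–47.

[8] Kim T, et al. (2023) Maximum agreement linear prediction via the concordance correlation coefficient. arXiv:2304.04221.

[9] Tyralis H, Papacharalampous G (2026) Kling-Gupta linear regression. arXiv:2606.09391.

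[10] Dinkelbach W (1967) On nonlinear fractional programming. Management Science 13(7):492–498.

[11] Koyejo O, Natarajan N, Ravikumar P, Dhillon IS (2014) Consistent binary classification with generalized performance metrics. Advances in Neural Information Processing Systems 27.

[12] Narasimhan H, Ramaswamy HG, Saha A, Agarwal S (2015) Consistent multiclass algorithms for complex performance measures. Proceedings of Machine Learning Research 37:2398–2407.

[13] Amir D (1986) Characterizations of Inner Product Spaces. Birkhäuser, Basel.

[14] Lin LI (1989) A concordance correlation coefficient to evaluate reproducibility. Biometrics 45(1):255–268.

[15] Aliprantis CD, Border KC (2006) Infinite Dimensional Analysis, 3rd edition. Springer, Berlin.

[16] Jennrich RI (1969) Asymptotic properties of non-linear least squares estimators. The Annals of Mathematical Statistics 40(2):633–643.
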